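\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\arcosh}{\operatorname{arcosh}}

\begin{document}

\title{\bf Inference with many weak instruments from marginal scores: optimal rates for every instrument matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding, Guo, Shi and Wang (2025) argue that many weak instruments can be handled without ridge regularization, using a sum and a maximum of scores computed one instrument at a time. Their sum depends on the units in which the instruments are measured. We ask which units are right, and whether adding up marginal scores loses anything when the instruments are strongly correlated. For Gaussian errors and first stages with independent symmetric log-concave coefficients, it loses at most a constant factor, for every instrument matrix and every sparsity level. The minimax detection rate is determined by a convex quadratic program in the instrument correlations, and a weighted sum of hyperbolic cosines of the scores attains it. A self-normalized version is valid in finite samples under symmetric heteroskedastic errors and keeps the rate under a leverage condition. The weights matter: in one design with $K$ instruments, our test detects at $K^{1/4}$, while the ridge test with any penalty and the Fisher combination detect nothing below $K^{1/2}$. Not knowing the sparsity $s$ costs at most a factor $\log\log s$, and for some designs this cost is unavoidable.
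\end{abstract}

\section{Introduction}\label{sec1}

Instrumental variables (IVs) are often both numerous and weak. They also tend to be highly correlated, because a long list is usually produced by interacting a few basic instruments with controls, or by recording neighboring genetic variants. A test of the structural coefficient has to pool the evidence from all of them. This paper studies how that evidence should be pooled when nothing is assumed about their correlation.

The test of \citet{AR} pools the $K$ instruments by inverting their Gram matrix. Its jackknife versions \citep{CMS,MS} allow heteroskedasticity and let $K$ grow in proportion to the sample size $n$. \citet{MS} also showed that, if the direction of the first stage is unrestricted, consistent testing requires a concentration parameter of larger order than $\sqrt K$. For $K>n$, \citet{DKM} and \citet{LWZ} use a ridge inverse, and \citet{BCCH} use the largest marginal score. We call the tests of \citet{DKM} and \citet{BCCH} RJAR and BCCH.

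\citet{DGSW} dropped the inverse altogether. Their statistic JAR is a jackknifed sum of squared marginal scores, which they merge with BCCH by Fisher's method to cover dense and sparse first stages. Unlike the classical statistic, JAR changes when an instrument is rescaled. The ridge penalty has therefore been exchanged for $K$ implicit weights. \citet{HWG} make the weights equal by standardizing. This leaves open which weights are right, and whether a sum of functions of single scores can then compete with all other tests.

The closest optimality results concern signal detection in regression. For orthogonal designs the $s$-sparse rate is $s\log(1+\sqrt K/s)$ \citep{Baraud,CCT}. Extensions cover independent regressors \citep{ITV,CCCTW}, weakly correlated regressors with fixed or random coefficients \citep{ACP}, and equicorrelated observations \citep{KG}. For random coefficients, \citet{GGH} showed that the unweighted quadratic score test is locally most powerful on average. We know of no result that gives the rate, with a tractable test attaining it, for an arbitrary design.

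Our contributions are as follows.
\begin{itemize}
\item For first stages with $s$ independent coefficients of unknown locations and scales, we find the minimax rate $\rho_s$ for every instrument matrix. No incoherence, eigenvalue or dimension condition is needed. The rate is attained by a statistic that is additive in the marginal scores, so neither a ridge inverse nor a search over supports can improve on it.
\item We give a heteroskedasticity-robust version with the same rate. We also find the units in which JAR itself is rate optimal against dense first stages.
\item We show that ridge regularization cannot replace these weights. RJAR with any penalty, standardized JAR, BCCH and the Fisher combination can all lose a factor $K^{1/4}$ in the same design.
\item We show that the worst-case price of not knowing $s$ is of exact order $\log\log s$.
\end{itemize}

Several ingredients are borrowed. Random first-stage coefficients were used by \citet{CI}. Sums of hyperbolic cosines, with weights that minimize a chi-square divergence, are due to Ingster in the orthogonal case \citep{IS}. The quadratic limit of our program is the maximum-diversity problem of \citet{LM}, and its solution is akin to the weights used in genetics by \citet{Speed}. Bounding the lower tail of a partition function through its second moment is an idea from spin glass theory \citep{Tal}.

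Section~\ref{sec2} defines the procedures and Section~\ref{sec3} states their properties. Section~\ref{sec4} works out examples, and Section~\ref{sec5} concludes. All proofs are in the Supplementary Material at the end.

\textbf{Notation.} We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\psi_2}$ for the Euclidean, Frobenius and sub-Gaussian norms, and $\mathcal S_K$ for the set of probability vectors in $\mathbb R^K$. Total variation distance and chi-square divergence are denoted by TV and $\chi^2$; recall that $\mathrm{TV}\le\sqrt{\chi^2}/2$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

\section{Inference procedures}\label{sec2}

We condition on the $n\times K$ instrument matrix ${\bf Z}$, whose columns are nonzero. Let $\bm u_1,\dots,\bm u_K$ be these columns scaled to unit length. Put ${\bf U}=(\bm u_1,\dots,\bm u_K)=(u_{ik})$ and $r_{kl}=\bm u_k^\top\bm u_l$. The model and hypotheses are
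\[
\bm Y=\bm X\beta+\bm\varepsilon,\qquad \bm X={\bf U}\bm\pi+\bm v,\qquad
H_0:\beta=\beta_0\quad\text{versus}\quad H_1:\beta\ne\beta_0 .
\]
With $\Delta=\beta-\beta_0$, the null residual is
\[
\bm e=\bm Y-\bm X\beta_0=\bm\theta+\bm\xi,\qquad \bm\theta=\Delta{\bf U}\bm\pi,\qquad \bm\xi=\bm\varepsilon+\Delta\bm v .
\]
The marginal scores are $T_k=\bm u_k^\top\bm e$.

For $\bm p\in\mathcal S_K$, let ${\bf B}(\bm p)=\sum_kp_k\bm u_k\bm u_k^\top$, and let ${\bf H}(\bm p)$ be this matrix with its diagonal set to zero. The statistic of \citet{DGSW} is
\[
\mathrm{JAR}(\bm p)=\frac{\bm e^\top{\bf H}(\bm p)\bm e}{\{2\sum_{i,j}H_{ij}(\bm p)^2e_i^2e_j^2\}^{1/2}},
\]
with $p_k$ proportional to the squared length of the $k$th column of ${\bf Z}$. Choosing units thus amounts to choosing $\bm p$.

To choose $\bm p$ for sparsity $s$, define
\begin{equation}\label{energy}
\mathcal E(t)=\min_{\bm p\in\mathcal S_K}\sum_{k,l}p_kp_l\{\cosh(tr_{kl})-1\},\qquad t\ge0 .
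\end{equation}
By the Schur product theorem this is a convex quadratic program. The function $\mathcal E$ is continuous and increases strictly from $0$ to $\infty$. For an integer $s\ge1$, define $t_s$ and $\rho_s$ by
\begin{equation}\label{rate}
\mathcal E(t_s)=s^{-2},\qquad \rho_s=s\,t_s ,
\end{equation}
and let $\bm p$ attain the minimum at $t_s$. These quantities depend only on ${\bf Z}$ and $s$, so they are computed once when a test is inverted over $\beta_0$.

When the $\xi_i$ have unit variance, the \emph{weighted score test} rejects if $W_n>3/s$, where
\begin{equation}\label{W}
W_n=\sum_{k=1}^Kp_k\exp(-\lambda^2/2)\cosh(\lambda T_k)-1,\qquad
\lambda^2=\frac{t_s}{m},\quad m=\max\{8,\log(1/\alpha)\}.
\end{equation}
For unknown and unequal variances we use the self-normalized statistic
\begin{equation}\label{What}
\widehat W_n=\sum_{k=1}^Kp_k\frac{\cosh(\lambda T_k)}{\prod_{i=1}^n\cosh(\lambda u_{ik}e_i)}-1,\qquad \lambda^2=\frac{t_s}{8}.
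\end{equation}
We reject when it exceeds its \emph{sign-flip critical value}. This is the conditional $(1-\alpha)$-quantile of the statistic after the $e_i$ are multiplied by independent random signs.

The two statistics of \citet{DGSW} sit at the ends of this family. As $\lambda\to0$, $2\widehat W_n/\lambda^2$ tends to the numerator of $\mathrm{JAR}(\bm p)$. As $\lambda\to\infty$, $\lambda^{-1}\log\sum_kp_k\cosh(\lambda T_k)$ tends to the largest $|T_k|$ with $p_k>0$. The quadratic end leads to two effective numbers of instruments,
\begin{equation}\label{Keff}
K_e=1\Big/\min_{\bm p\in\mathcal S_K}\|{\bf B}(\bm p)\|_F^2,\qquad
K_\circ=1\Big/\min_{\bm p\in\mathcal S_K}\|{\bf H}(\bm p)\|_F^2\in[K_e,\infty].
\end{equation}
We denote a minimizer of the second problem by $\bm p^\circ$.

Finally, the \emph{combination test} runs the weighted score test with sparsity $2^j$ at level $\alpha/\{2(j+1)^2\}$, for $0\le j\le\lceil\log_2K\rceil$. It rejects if any of these tests does.

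\section{Theoretical results}\label{sec3}

Section~\ref{sec31} lists the assumptions. Section~\ref{sec32} shows that $\rho_s$ is the minimax rate. Sections~\ref{sec33} and~\ref{sec34} treat unknown variances and unknown sparsity.

\subsection{Assumptions}\label{sec31}

Let $\mathcal P(s,\mu^2)$ be the set of laws of $\bm\pi$ with independent, symmetric, log-concave coordinates, such that at most $s$ coordinates are not identically zero and $\sum_k\E\pi_k^2=\mu^2$.

\begin{assumption}\label{a1}
Under the alternative, $\bm\pi$ is independent of the errors and its law belongs to $\mathcal P(s,\mu^2)$. We write $\tau^2=\Delta^2\mu^2$.
\end{assumption}

\begin{assumption}\label{a2}
The pairs $(\varepsilon_i,v_i)$ are i.i.d.\ centered Gaussian. The reduced-form covariance matrix is known and nonsingular, and the data are scaled so that $\Var(\xi_i)=1$. We write $\omega^2=\Var(v_i\mid\varepsilon_i)$.
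\end{assumption}

\begin{assumption}\label{a3}
The pairs $(\varepsilon_i,v_i)$ are independent and symmetric about the origin, with $\Var(\xi_i)\le1$ and $\|\xi_i\|_{\psi_2}\le c_0$ for a constant $c_0$.
\end{assumption}

Under Assumption~\ref{a1}, $\mu^2=\E\|{\bf U}\bm\pi\|_2^2$ is the expected concentration parameter, up to the error variance. The support, scales and shapes of the coefficients are unknown and may depend on ${\bf Z}$ in any way. Gaussian, uniform and Laplace coefficients are all allowed. Power is averaged over $\bm\pi$, whereas size is controlled for every fixed $\bm\pi$.

Some restriction of this kind is needed. Let $K=2$, $r_{12}\to1$ and $\bm\pi\propto(1,-1)^\top$. Then $\|\bm\theta\|_2$ can diverge while the means of both scores vanish, and inverting the Gram matrix does help. Assumption~\ref{a1} makes such fine-tuned cancellation improbable.

Assumption~\ref{a2} is the usual benchmark for lower bounds, and Assumption~\ref{a3} allows heteroskedasticity. The bounds in Assumption~\ref{a3} are used only for power.

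\subsection{Theoretical results for the weighted score test}\label{sec32}

The lower bound covers all tests based on $(\bm Y,\bm X,{\bf Z})$, including those that use the first stage.

\begin{theorem}\label{t1}
Suppose Assumption~\ref{a2} holds and $\mu^2\le\omega^2\rho_s/3$. For every ${\bf Z}$, $s$, $\beta$ and every test of level $\alpha$, there is a law in $\mathcal P(s,\mu^2)$ against which the power is at most
\[
\alpha+\frac{\mu^2}{2\omega^2\rho_s}.
\]
\end{theorem}

\begin{theorem}\label{t2}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. For every ${\bf Z}$ and $s$, the weighted score test has size at most $\alpha$. Its power against every law in $\mathcal P(s,\mu^2)$ is at least
\[
1-30\Big(\frac{m\rho_s}{\Delta^2\mu^2}\Big)^{1/4}.
\]
\end{theorem}

Fix $\Delta\ne0$ and the error covariance, and let $n$, $K$, $s$ and ${\bf Z}$ vary arbitrarily. If $\mu^2/\rho_s\to0$, no test has nontrivial worst-case power. If $\mu^2/\rho_s\to\infty$, the weighted score test is uniformly consistent. Replacing $3/s$ by the exact null quantile can only raise the power.

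The program \eqref{energy} describes a first stage with just one relevant instrument. The two theorems say that it also governs $s$ relevant instruments, however these overlap, once it is read at level $s^{-2}$. The difficulty is that the variance of $W_n$ under the alternative can be enormous. We control its lower tail by reverse hypercontractivity instead.

\subsection{Theoretical results for the self-normalized tests}\label{sec33}

Let $\ell_n=\max_{i,k}u_{ik}^2$ be the largest leverage in a regression on a single instrument. It is of order $1/n$ for bounded standardized instruments, whatever $K$ and the correlations are.

\begin{theorem}\label{t3}
The test based on $\widehat W_n$ has size at most $\alpha$ whenever the $\varepsilon_i$ are independent and symmetric. Suppose Assumptions~\ref{a1} and~\ref{a3} hold, and
\begin{equation}\label{lev}
\rho_s^2\,\ell_n\log(nK)\to0,\qquad t_s\ell_n\tau^2=O(1).
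\end{equation}
Then its power tends to one if $\tau^2/\rho_s\to\infty$.
\end{theorem}

By Theorem~\ref{t1} this rate is optimal. Proposition~\ref{p1} gives $\rho_s^2\le2\,\mathrm{rank}({\bf Z})\le 2n$. For bounded instruments, the first condition in \eqref{lev} therefore fails only if $\rho_s$ is within a logarithmic factor of its largest possible order. The second condition keeps the alternative local. If no variance bound is known, one can test $2^{-j}\bm e$ at level $2^{-j}\alpha$ for all $j\ge1$, since the theorem then applies to some fixed $j$.

For dense first stages the first condition can be dropped. The rate becomes $\sqrt{K_\circ}$, and JAR attains it in the units $\bm p^\circ$.

\begin{theorem}\label{t4}
Fix $\Delta\neq0$ and suppose $\ell_n\mu^2\le1/2$.
\begin{itemize}
\item[(i)] The test that compares $|\mathrm{JAR}(\bm p^\circ)|$ with its sign-flip critical value has size at most $\alpha$ for independent symmetric $\varepsilon_i$. Under Assumptions~\ref{a1} and~\ref{a3} with $s=K$, its power tends to one if $\mu^2/\sqrt{K_\circ}\to\infty$.
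\item[(ii)] If $\mu^2/\sqrt{K_\circ}\to0$, there are a law in $\mathcal P(K,\mu^2)$ and independent Gaussian errors with variances in $[1/2,1]$ with the following property. Every test that has level $\alpha$ under i.i.d.\ Gaussian errors has power at most $\alpha+o(1)$.
\end{itemize}
\end{theorem}

\subsection{Theoretical results for the combination test}\label{sec34}

\begin{corollary}\label{c1}
Under Assumptions~\ref{a1} and~\ref{a2}, the combination test has size at most $\alpha$. For every ${\bf Z}$ and $s\le K$, its power is at least
\[
1-C_\alpha\{\rho_s\log\log(16s)/\tau^2\}^{1/4},
\]
where $C_\alpha$ depends only on $\alpha$.
\end{corollary}

No other way of combining tests can reduce the order of the extra factor for all designs.

\begin{theorem}\label{t5}
Suppose Assumption~\ref{a2} holds. For every $\delta\in(0,1)$ and $s_0\ge1$ there is an instrument matrix with the following property. Every test of level $\alpha$ has power at most $\alpha+\delta$ against some law in $\mathcal P(s,\mu^2)$, for some $s$ and $\mu^2$ with
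\[
s_0\le s\le K,\qquad \mu^2\ge\frac{\delta\omega^2}{16}\,\rho_s\log\log(16s).
\]
\end{theorem}

An iterated-logarithm price is familiar from adaptation to smoothness \citep{Spok}. Here it comes from the correlation of the instruments. The matrix in the proof consists of very large equicorrelated blocks.

\section{Examples}\label{sec4}

This section evaluates $\rho_s$ and compares the procedures analytically. We report no simulations.

\subsection{The rate in particular designs}

\begin{proposition}\label{p1}
For every ${\bf Z}$ and $s$, we have $K/\lambda_{\max}({\bf U}^\top{\bf U})\le K_e\le\mathrm{rank}({\bf Z})$ and
\[
1\le s\arcosh(1+K_e/s^2)\le\rho_s\le\min\big\{s\arcosh(1+K/s^2),\ \sqrt{2K_e}\big\}.
\]
\end{proposition}

Thus orthogonal instruments are the hardest case, and $\rho_s\asymp\sqrt{K_e}$ once $s\ge\sqrt{K_e}$.

\textbf{Example 1.} If $\lambda_{\max}({\bf U}^\top{\bf U})$ is bounded, then $\rho_s\asymp s\log(1+\sqrt K/s)$, the classical rate. The smallest eigenvalue plays no role.

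\textbf{Example 2.} Take $G$ mutually orthogonal blocks of equal size, with correlation $r>0$ inside each block. Uniform weights are optimal by symmetry and convexity, so
\[
\mathcal E(t)=K^{-1}(\cosh t-1)+(G^{-1}-K^{-1})\{\cosh(rt)-1\}.
\]
This lies between the maximum and the sum of $(\cosh t-1)/K$ and $\{\cosh(rt)-1\}/G$. Hence
\[
\rho_s\asymp s\min\big\{\log(1+\sqrt K/s),\ r^{-1}\log(1+\sqrt G/s)\big\}.
\]

\subsection{Comparison with RJAR and the Fisher combination}

RJAR replaces ${\bf H}(\bm p)$ by the off-diagonal part of ${\bf P}^\gamma={\bf U}({\bf U}^\top{\bf U}+\gamma{\bf I})^{-1}{\bf U}^\top$. BCCH uses $M_n^2=\max_kT_k^2/\sum_iu_{ik}^2e_i^2$, with a critical value of at least $\{2+o(1)\}\log K$. The Fisher statistic is $-2\log p_J-2\log p_M$. Here $p_J$ is the normal $p$-value of JAR, and $p_M$ is the Gumbel $p$-value of $M_n^2-2\log K+\log\log K$.

\textbf{Example 3.} Let $n\ge8$ be a power of two and $d=\lfloor\sqrt n\rfloor$. Let $\bm f_0,\dots,\bm f_{n-1}$ be an orthonormal basis with entries $\pm n^{-1/2}$. The $K=n+d$ instruments are
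\[
(\bm f_0\pm\bm f_j)/\sqrt2\quad(1\le j\le n/2),\qquad \bm f_{n/2+1},\dots,\bm f_{n/2+d}.
\]
The first group is one binary instrument interacted with many dummies, and its coefficients are zero. The last $d$ coefficients are i.i.d.\ $N(0,\mu^2/d)$.

\begin{proposition}\label{p2}
In Example 3, suppose Assumption~\ref{a2} holds, $\tau^2/K^{1/4}\to\infty$ and $\tau^2/K^{1/2}\to0$. The tests based on $W_n$ and $\widehat W_n$ with $s=d$ are consistent. For each of the following tests, the power minus the null rejection probability tends to zero: RJAR with any penalty chosen from ${\bf Z}$, JAR with standardized instruments, BCCH, and the Fisher combination of the last two.
\end{proposition}

A ridge penalty distinguishes directions only by their eigenvalues. In this design the $d$ informative directions share an eigenvalue with $n/2$ uninformative ones.

\section{Conclusions and discussions}\label{sec5}

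For first stages with independent coefficients, the claim that ridge regularization is unnecessary is correct at the level of rates, for every instrument matrix. It requires suitable weights, which \eqref{energy} supplies. With equal weights, a sum and a maximum can be far from optimal.

Three questions remain. Our constants are crude, and we do not identify a sharp detection constant. Under unknown heteroskedasticity we have found the rate under \eqref{lev} and for dense first stages, but not for sparse first stages outside \eqref{lev}. Finally, the finite-sample validity of the robust tests rests on symmetric errors and on the absence of estimated controls.

\appendix
\section*{Supplementary Material}

\section{Auxiliary results}

We treat two cases together. In the Gaussian case, $\bm g\sim N(\bm0,{\bf I}_n)$ and $L_{\bm x}=\exp(\bm x^\top\bm g-\|\bm x\|_2^2/2)$. In the sign case, $\bm g$ is uniform on $\{-1,1\}^n$ and $L_{\bm x}=\prod_i(1+x_ig_i)$. Let $\mathcal N_a$ be the noise operator with correlation $a\in[0,1]$, which in the Gaussian case is the Ornstein--Uhlenbeck operator. In both cases $\E L_{\bm x}=1$ and $\mathcal N_aL_{\bm x}=L_{a\bm x}$.

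We use four published facts.
\begin{itemize}
\item[(F1)] In the Gaussian case, $\{\E|\mathcal N_af|^q\}^{1/q}\le(\E f^2)^{1/2}$ for $q=1+a^{-2}$ \citep{Nelson}.
\item[(F2)] In both cases, $\E(1/\mathcal N_{1/2}f)\le(\E f^{1/2})^{-2}$ for nonzero $f\ge0$. This is the reverse hypercontractive inequality of \citet{Borell} with exponents $1/2$ and $-1$.
\item[(F3)] A log-concave variable with variance $y>0$ has density at most $y^{-1/2}$. Sums of independent log-concave variables are log-concave \citep[Section 5]{LV}.
\item[(F4)] If $Q$ is a polynomial of degree at most two in a log-concave vector and $\E Q^2>0$, then $\Pr\{|Q|\le\epsilon(\E Q^2)^{1/2}\}\le C\sqrt\epsilon$ for a universal $C$ \citep[Theorem 8]{CW}.
\end{itemize}

For real numbers $b_j$ and vectors $\bm x_j$,
\begin{equation}\label{second}
\E\Big(\sum_jb_jL_{\bm x_j}\Big)^2\le\sum_{j,j'}b_jb_{j'}\exp(\bm x_j^\top\bm x_{j'}).
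\end{equation}
This is an equality in the Gaussian case. The right side equals $\sum_{\bm\kappa}(\sum_jb_j\bm x_j^{\bm\kappa})^2/\bm\kappa!$, summed over all multi-indices $\bm\kappa$. In the sign case the left side is the same sum restricted to $\bm\kappa\in\{0,1\}^n$.

The function $\phi(y)=\cosh\sqrt y-1$ is a power series with nonnegative coefficients and no constant term. On $[0,\infty)$ it is therefore increasing and superadditive, with $\phi(cy)\ge c\phi(y)$ for $c\ge1$.

\begin{lemma}\label{l1}
Let $\nu$ be a finitely supported law of $(\bm x,z)\in\mathbb R^n\times\mathbb R$ that is invariant under $(\bm x,z)\mapsto(-\bm x,-z)$. In the sign case, assume $\max_i|x_i|\le1/2$ on its support. Suppose
\[
\iint\{\cosh(4\bm x^\top\bm x')-1\}\,d\nu\,d\nu'\le\eta^2
\]
for some $\eta>0$, and put $\Psi=\int\{\cosh(z/3)-1\}\,d\nu$. For $\delta\in(0,1)$, with probability at least $1-2\delta$,
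\[
\int\exp(z)L_{\bm x}\,d\nu\ge1+\frac{\delta\Psi}{4}-\frac{4\eta}{\delta}.
\]
\end{lemma}

\begin{proof}
Let $b(z)=\exp\{\min(z,1)\}$, $S=\{z>2\}$ and $q=\bm x^\top\bm x'$. Since $\exp(z)\ge b(z)+\frac12\exp(z)1_S$, the integral is at least $I_1+I_2/2$, where
\[
I_1=\int b(z)L_{\bm x}\,d\nu,\qquad I_2=\int_S\exp(z)L_{\bm x}\,d\nu .
\]
Put $a=\int\min(z^2,1)\,d\nu$ and $w=\int_S\exp(z/3)\,d\nu$.

\emph{Step 1: the bounded part.} The even and odd parts of $b$ satisfy
\[
1+\min(z^2,1)/3\le b_+(z)\le2,\qquad b_-(z)^2\le2\min(z^2,1).
\]
By symmetry, $\E I_1\ge1+a/3$. By \eqref{second} and symmetry,
\[
\Var(I_1)\le\iint b_+(z)b_+(z')(\cosh q-1)+\iint b_-(z)b_-(z')\sinh q .
\]
We have $0\le\cosh q-1\le(\cosh4q-1)/16$ and $\sinh^2q\le(\cosh4q-1)/8$. The first term is thus at most $\eta^2/4$. By Cauchy--Schwarz the second is at most $2a\eta/\sqrt8\le a\eta$. Chebyshev's inequality gives, with probability at least $1-\delta$,
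\[
I_1\ge1+\frac a3-\sqrt{\frac{\eta^2+a\eta}{\delta}}\ge1+\frac a6-\frac{3\eta}{\delta},
\]
where we used $\sqrt{a\eta/\delta}\le a/6+3\eta/(2\delta)$.

\emph{Step 2: the unbounded part.} We claim that $I_2\ge\delta(w-\eta)/2$ with probability at least $1-\delta$. We may assume $w>0$. Define the nonnegative variables
\[
F=\int_S\exp(z)L_{2\bm x}\,d\nu,\qquad F_0=\int_SL_{2\bm x}\,d\nu .
\]
Then $I_2=\mathcal N_{1/2}F$. By \eqref{second} and $\nu(S)\le w$,
\[
\E F_0^2\le\iint_{S\times S}2\cosh4q\le2(w^2+\eta^2).
\]
H\"older's inequality, applied first in $\nu$ and then in $\bm g$, gives
\[
w=\E\int_S\exp(z/3)L_{2\bm x}\,d\nu\le\E(F^{1/3}F_0^{2/3})\le(\E F^{1/2})^{2/3}(\E F_0^2)^{1/3}.
\]
Hence $(\E F^{1/2})^2\ge w^3/\{2(w^2+\eta^2)\}\ge(w-\eta)/2$. The claim follows from (F2) and Markov's inequality for $1/I_2$.

\emph{Step 3: combining the parts.} The quantity $\cosh(z/3)-1$ is at most $\min(z^2,1)/4$ for $|z|\le2$, and at most $\exp(|z|/3)/2$ otherwise. By symmetry, $\Psi\le a/4+w$. On the two events above,
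\[
I_1+\frac{I_2}{2}\ge1+\frac a6+\frac{\delta w}{4}-\frac{4\eta}{\delta}\ge1+\frac{\delta\Psi}{4}-\frac{4\eta}{\delta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l2}
Suppose Assumption~\ref{a1} holds. Let $\bm p$ attain $\mathcal E(t_s)$, and let $\lambda^2=t_s/m$ and $A=\tau^2/(m\rho_s)$ for some $m>0$. For $\delta\in(0,1)$, with probability at least $1-4\delta$,
\[
\sum_kp_k\{\cosh(\lambda\bm u_k^\top\bm\theta/3)-1\}\ge\frac1{2s}\Big(\frac{\delta^2A}{9}-1\Big).
\]
\end{lemma}

\begin{proof}
Write $t=t_s$. Moving $\bm p$ toward the $l$th vertex of $\mathcal S_K$ cannot lower the objective in \eqref{energy}. Therefore
\begin{equation}\label{kkt}
\sum_kp_k\phi(t^2r_{kl}^2)\ge s^{-2}\qquad\text{for every }l .
\end{equation}

Let $y_k=\Var(\bm u_k^\top\bm\theta)=\Delta^2\sum_lr_{kl}^2\E\pi_l^2$. Call $k$ bad if $(\bm u_k^\top\bm\theta)^2<\delta^2y_k$. By (F3), each $k$ is bad with probability at most $2\delta$. By Markov's inequality, with probability at least $1-4\delta$ the bad indices carry at most half of the nonrandom sum
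\[
\Sigma=\sum_kp_k\phi(\lambda^2\delta^2y_k/9).
\]
On that event the left side in the lemma is at least $\Sigma/2$.

Put $c_l=\lambda^2\delta^2\Delta^2\E\pi_l^2/(9t^2)$. At most $s$ of these numbers are nonzero, and they sum to $s\delta^2A/9$. The properties of $\phi$ and \eqref{kkt} give
\[
\Sigma=\sum_kp_k\phi\Big(\sum_lc_lt^2r_{kl}^2\Big)\ge\sum_{l:\,c_l\ge1}c_l\sum_kp_k\phi(t^2r_{kl}^2)\ge\frac{s\delta^2A/9-s}{s^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l3}
Suppose Assumptions~\ref{a1} and~\ref{a3} hold, and put $\Lambda=\ell_n\log(nK)$. Let $h_{ikl}$ be nonrandom even $C^2$ functions with $h_{ikl}(0)=0$ and $|h_{ikl}''|\le4|u_{ik}u_{il}|$. Then
\begin{align*}
\max_{k,l}\Big|\sum_i\{h_{ikl}(\xi_i)-\E h_{ikl}(\xi_i)\}\Big|&=O_P(\sqrt\Lambda+\Lambda),\\
\max_{k,l}\Big|\sum_i\{h_{ikl}(e_i)-h_{ikl}(\xi_i)\}\Big|&=O_P(\Lambda+\ell_n\tau^2).
\end{align*}
\end{lemma}

\begin{proof}
We have $|h_{ikl}(\xi_i)|\le2|u_{ik}u_{il}|\xi_i^2$. Both $\sum_iu_{ik}^2u_{il}^2$ and $\max_i|u_{ik}u_{il}|$ are at most $\ell_n$. Bernstein's inequality for sub-exponential variables and a union bound give the first claim.

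The second sum differs from $\sum_i\theta_ih_{ikl}'(\xi_i)$ by at most $2\ell_n\|\bm\theta\|_2^2$. The variables $h'_{ikl}(\xi_i)$ are independent, symmetric and bounded by $4\ell_n|\xi_i|$. Given $\bm\theta$, the sub-Gaussian maximal inequality bounds the largest linear term by $O_P\{\ell_n\|\bm\theta\|_2\sqrt{\log(nK)}\}$. The claim follows from $\E\|\bm\theta\|_2^2=\tau^2$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{t1}]
Fix $\beta$ and write $\bm v=b\bm\varepsilon+\omega\bm g$, with $\bm g\sim N(\bm0,{\bf I})$ independent of $\bm\varepsilon$. The data are a one-to-one function of $(\bm\varepsilon,\ {\bf U}\bm\pi/\omega+\bm g)$. Their law at $\bm\pi=\bm0$ is also a null law with the same reduced-form covariance. For any prior on $\bm\pi$, the average power is therefore at most
\begin{equation}\label{tv}
\alpha+\mathrm{TV}({\bf U}\bm\pi/\omega+\bm g,\ \bm g).
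\end{equation}
Adding a common independent vector does not increase TV. For independent $\bm w_1,\dots,\bm w_s,\bm g$, the triangle inequality then gives
\begin{equation}\label{chain}
\mathrm{TV}\Big(\sum_j\bm w_j+\bm g,\ \bm g\Big)\le\sum_j\mathrm{TV}(\bm w_j+\bm g,\ \bm g).
\end{equation}

Let $c=\mu^2/(\omega^2\rho_s)\le1/3$. Draw $k_1,\dots,k_s$ from $\bm p$ and $\zeta_1,\dots,\zeta_s$ uniformly from $[-\sqrt3,\sqrt3]$, all independently. Set $\pi_k=\omega\sqrt{ct_s}\sum_{j:k_j=k}\zeta_j$. Given the indices, the law of $\bm\pi$ lies in $\mathcal P(s,\mu^2)$.

Here $\bm w_j=\sqrt{ct_s}\,\zeta_j\bm u_{k_j}$. With primes denoting independent copies, the chi-square divergence of $\bm w_1+\bm g$ from $\bm g$ is
\[
\E\exp(\bm w_1^\top\bm w_1')-1=\E\phi(c^2\zeta^2\zeta'^2t_s^2r_{kk'}^2)\le c^2\,\E(\zeta^2\zeta'^2)\,\mathcal E(t_s)=c^2/s^2,
\]
because $c|\zeta\zeta'|\le1$. By \eqref{chain}, the distance in \eqref{tv} is at most $c/2$. Some realization of the indices has power no larger than the average.
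\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Under $H_0$ we have $\bm e\sim N(\bm0,{\bf I})$. Let $f$ be the statistic \eqref{W} with $\lambda^2$ replaced by $t_s$. Then $\E f^2=\mathcal E(t_s)=s^{-2}$ and $W_n=\mathcal N_{1/\sqrt m}f$. By (F1) and Markov's inequality, $\Pr(W_n>3/s)\le3^{-(m+1)}\le\alpha$.

Under the alternative, condition on $\bm\theta$. Let $\nu$ put mass $p_k/2$ on each of $\pm(\lambda\bm u_k,\lambda\bm u_k^\top\bm\theta)$. With $\bm g=\bm\xi$ we have $1+W_n=\int\exp(z)L_{\bm x}\,d\nu$. Since $4\lambda^2\le t_s$, Lemma~\ref{l1} applies with $\eta=1/s$. Together with Lemma~\ref{l2}, it shows that with probability at least $1-6\delta$,
\begin{equation}\label{gain}
s\Big\{\int\exp(z)L_{\bm x}\,d\nu-1\Big\}\ge\frac{\delta^3A}{72}-\frac\delta8-\frac4\delta .
\end{equation}
Take $\delta=5A^{-1/4}$. If $\delta\ge1/6$ there is nothing to prove. Otherwise the right side equals $(625/72-4)/\delta-\delta/8$, which exceeds $3$.
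\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Under $H_0$ and given $|e_1|,\dots,|e_n|$, the statistic has exactly its sign-flip distribution. This proves the size claim.

For the power, write $t=t_s$ and $A=\tau^2/(8\rho_s)$, so that $A\to\infty$. Put
\[
a_n=t(\sqrt\Lambda+\Lambda)+t^2\ell_n,\qquad b_n=a_n+t\ell_n\tau^2 .
\]
By \eqref{lev} and $\rho_s\ge1$, we have $a_n=o(1/s)$, $b_n=O(1)$ and $b_n=o(A/s)$.

\emph{Step 1: inner products.} Let $\sigma_i^2=\Var(\xi_i)$ and $\tilde r_{kl}=\sum_i\sigma_i^2u_{ik}u_{il}$. The sum $\sum_{k,l}p_kp_lr_{kl}^{2j}$ is the squared norm of the tensor $\sum_kp_k\bm u_k^{\otimes2j}$. Passing from $r$ to $\tilde r$ multiplies each entry of this tensor by a number in $[0,1]$. Thus
\begin{equation}\label{mono}
\sum_{k,l}p_kp_l\{\cosh(t\tilde r_{kl})-1\}\le s^{-2}.
\end{equation}

For $\bm y\in\mathbb R^n$, let $\bm x_k(\bm y)$ have entries $\tanh(\lambda u_{ik}|y_i|)$, and let
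\[
D(\bm y)=\max_{k,l}|\bm x_k(\bm y)^\top\bm x_l(\bm y)-\lambda^2\tilde r_{kl}|.
\]
Since $|y\tanh''y|\le1$, Lemma~\ref{l3} applies to $h_{ikl}(y)=\lambda^{-2}\tanh(\lambda u_{ik}y)\tanh(\lambda u_{il}y)$. The inequality $|\tanh a\tanh b-ab|\le|ab|(a^2+b^2)/3$ shows that $\E\{\bm x_k(\bm\xi)^\top\bm x_l(\bm\xi)\}=\lambda^2\tilde r_{kl}+O(t^2\ell_n)$ uniformly. Hence $D(\bm\xi)=O_P(a_n)$ and $D(\bm e)=O_P(b_n)$. By convexity of $\cosh$, \eqref{mono} and $8\lambda^2=t$,
\begin{equation}\label{pert}
\sum_{k,l}p_kp_l\big[\cosh\{4\bm x_k(\bm y)^\top\bm x_l(\bm y)\}-1\big]\le\frac1{2s^2}+\frac{\cosh\{8D(\bm y)\}-1}{2}.
\end{equation}

\emph{Step 2: the critical value.} Since $\exp(y)/\cosh y=1+\tanh y$, the sign-flipped statistic is distributed as
\[
\tfrac12\sum_kp_k\{L_{\bm x_k(\bm e)}+L_{-\bm x_k(\bm e)}\}-1
\]
in the sign case. By \eqref{second} and \eqref{pert}, its conditional second moment is $O_P(s^{-2}+b_n^2)$. By Chebyshev's inequality the critical value is $o_P(A/s)$.

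\emph{Step 3: the statistic.} Write $\xi_i=|\xi_i|g_i$ with independent random signs $g_i$, and condition on $\bm\theta$ and the $|\xi_i|$. Let $\nu$ put mass $p_k/2$ on each of $\pm(\bm x_k(\bm\xi),\lambda\bm u_k^\top\bm\theta)$. Then
\[
1+\widehat W_n\ge\exp(-R)\int\exp(z)L_{\bm x}\,d\nu,\qquad
R=\max_k\Big|\sum_i\log\frac{\cosh(\lambda u_{ik}e_i)}{\cosh(\lambda u_{ik}\xi_i)}\Big| .
\]
Lemma~\ref{l3} with $h_{ikk}(y)=\lambda^{-2}\log\cosh(\lambda u_{ik}y)$ gives $R=O_P(b_n)$.

With probability tending to one, the right side of \eqref{pert} at $\bm y=\bm\xi$ is at most $s^{-2}$. The entries of the $\bm x_k(\bm\xi)$ are uniformly $O_P(\sqrt{t\ell_n\log n})=o_P(1)$. So the sign case of Lemma~\ref{l1} applies with $\eta=1/s$. For each fixed $\delta$, \eqref{gain} then holds with probability at least $1-6\delta-o(1)$. On that event, for large $n$,
\[
\widehat W_n\ge\exp(-R)\frac{\delta^3A}{100s}-R .
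\]
Since $R=O_P(1)$ and $R=o_P(A/s)$, Step 2 shows that the power is at least $1-6\delta-o(1)$. Now let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
Write ${\bf H}={\bf H}(\bm p^\circ)$ and $h=\|{\bf H}\|_F^2=1/K_\circ$.

(i) Size is controlled as in Theorem~\ref{t3}. The sign-flipped statistic has second moment one, so the critical value is at most $\alpha^{-1/2}$.

Since ${\bf H}$ has zero diagonal, the first-order condition for $\bm p^\circ$ reads $\bm u_l^\top{\bf H}\bm u_l\ge h$ for every $l$. Also $\E(\bm\xi^\top{\bf H}\bm\xi)^2\le2h$ and $\tau^2\sqrt h\to\infty$. With probability tending to one, therefore,
\[
\E(\bm e^\top{\bf H}\bm e\mid\bm\xi)\ge\tau^2h+\bm\xi^\top{\bf H}\bm\xi\ge\tau^2h/2 .
\]
Applying (F4) to $\bm\pi$ given $\bm\xi$ yields $\Pr(|\bm e^\top{\bf H}\bm e|\le\epsilon\tau^2h/2)\le C\sqrt\epsilon+o(1)$.

Each $\theta_i$ is centered and log-concave with variance at most $\ell_n\tau^2=O(1)$, so $\max_i\E e_i^4=O(1)$. The denominator of JAR is thus $O_P(\sqrt h)$. It follows that $|\mathrm{JAR}(\bm p^\circ)|\to\infty$ in probability.

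(ii) Take independent $\pi_k\sim N(0,\mu^2p_k^\circ)$, $v_i\sim N\{0,1-\mu^2B_{ii}(\bm p^\circ)\}$ and $\varepsilon_i\sim N(0,1)$. The error variances lie in $[1/2,1]$ because $B_{ii}\le\ell_n$. Then $\bm X\sim N(\bm0,{\bf I}+\mu^2{\bf H})$, independently of $\bm Y-\bm X\beta$. Its Kullback--Leibler divergence from $N(\bm0,{\bf I})$ is $O(\mu^4h)\to0$. The law with $\bm X\sim N(\bm0,{\bf I})$ is a null law with $\bm\pi=\bm0$ and i.i.d.\ Gaussian errors. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
The levels sum to less than $\alpha$. Take $j=\lceil\log_2s\rceil$. Then $\mathcal P(s,\mu^2)\subset\mathcal P(2^j,\mu^2)$, and $\rho_{2^j}\le2\rho_s$ because $t_s$ decreases in $s$. The value of $m$ in the $j$th test is at most $\log\log(16s)$ times a constant depending on $\alpha$. Apply Theorem~\ref{t2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t5}]
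\emph{Step 1: the design.} Let $J$ be a large integer and $h_j=J^{J+1-j}$ for $0\le j\le J$. For $1\le j\le J$, put
\[
s_j=J^{2j},\qquad \varrho_j=2/(s_jh_j),\qquad N_j=\lfloor\cosh h_{j-1}-1\rfloor .
\]
Block $j$ consists of the $N_j$ instruments $\sqrt{\varrho_j}\,\bm f_j+\sqrt{1-\varrho_j}\,\bm f_{ji}$, where all the $\bm f_j$ and $\bm f_{ji}$ are orthonormal. For large $J$ we have $s_0\le s_j\le K$.

Suppose $\bm p$ gives mass $b_i$ to block $i$. That block contributes at least $b_i^2E_i$ to \eqref{energy}, where
\[
E_i=\max\{(\varrho_it)^2/2,\ (\cosh t-1)/N_i\}.
\]
By Cauchy--Schwarz, $1/\mathcal E(t)\le\sum_i1/E_i$. At $t=h_j$ we have $1/E_i\le s_j^2J^{2(i-j)}/2$ for $i\le j$, and $1/E_i\le1$ for $i>j$. The sum is at most $2s_j^2/3+J\le s_j^2$. Hence $\rho_{s_j}\le s_jh_j$.

\emph{Step 2: the prior.} Let $M=(\delta/8)\log J$. Choose $j$ uniformly. Construct $\bm\pi$ as in the proof of Theorem~\ref{t1}, with $s_j$ indices drawn uniformly from block $j$ and coefficients $\omega\sqrt{Mh_j}\,\zeta_1,\dots,\omega\sqrt{Mh_j}\,\zeta_{s_j}$. Given $j$ and the indices, the law lies in $\mathcal P(s_j,\mu^2)$ with $\mu^2=\omega^2Ms_jh_j\ge\omega^2M\rho_{s_j}$. For large $J$ we have $\log\log(16s_j)\le2\log J$, so $\mu^2$ is as large as the theorem requires.

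\emph{Step 3: the distance in \eqref{tv}.} Condition on $j$ and the $\zeta$'s. The component of ${\bf U}\bm\pi/\omega$ along the $\bm f_{ji}$ is a sum of $s_j$ independent spikes. Each has squared height at most $3Mh_j$ and a uniform location among $N_j$ coordinates. Its chi-square divergence is thus at most $\exp(3Mh_j)/N_j$. For large $J$ we have $N_j\ge\exp(Jh_j)/3$ and $3M\le J/2$, and always $h_j\ge J$. By \eqref{chain}, deleting all the spikes changes the law by at most $J^{2J}\exp(-J^2/4)$ in TV.

What remains is a shift $V\bm f_j$ with $\E V^2=2M$. Replace $V$ by zero when $V^2>(\log J)/2$. This event has probability at most $\delta/2$. The resulting mixture has chi-square divergence
\[
\E\exp(VV'1\{j=j'\})-1\le J^{-1/2}.
\]
The total distance is at most $\delta/2+o(1)$ as $J\to\infty$, and \eqref{tv} gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
Note that $\|{\bf B}(\bm p)\|_F^2=\sum_{k,l}p_kp_lr_{kl}^2\le1$. The matrix ${\bf B}(\bm p)$ has trace one and rank at most $\mathrm{rank}({\bf Z})$, which gives $K_e\le\mathrm{rank}({\bf Z})$. Uniform weights give $1/K_e\le\lambda_{\max}({\bf U}^\top{\bf U})/K$.

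For $|r|\le1$ we have $t^2r^2/2\le\cosh(tr)-1\le r^2(\cosh t-1)$. The diagonal terms of \eqref{energy} alone contribute at least $(\cosh t-1)/K$. Therefore
\[
\max\Big\{\frac{t^2}{2K_e},\ \frac{\cosh t-1}{K}\Big\}\le\mathcal E(t)\le\frac{\cosh t-1}{K_e}.
\]
Set $t=t_s$. The leftmost inequality of the proposition follows from $K_e\ge1$ and $\cosh(1/s)\le1+s^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}]
\emph{The proposed tests.} If $\bm p$ gives mass $b$ to the first group, then
\[
\|{\bf B}(\bm p)\|_F^2\ge\sum_j\{\bm f_j^\top{\bf B}(\bm p)\bm f_j\}^2\ge\frac{b^2}{4}+\frac{(1-b)^2}{d}\ge\frac1{d+4}.
\]
So $\rho_d\le\sqrt{2(d+4)}=O(K^{1/4})$. Since $\ell_n=2/n$, condition \eqref{lev} holds. Theorems~\ref{t2} and~\ref{t3} give consistency.

\emph{RJAR and JAR.} Let ${\bf Q}$ be the projection onto the span of $\bm f_1,\dots,\bm f_{n/2+d}$. Then ${\bf U}{\bf U}^\top=(n/2)\bm f_0\bm f_0^\top+{\bf Q}$. Each of these tests therefore uses a matrix ${\bf P}=a_0\bm f_0\bm f_0^\top+a_1{\bf Q}$ with $a_0,a_1>0$. Both ${\bf P}$ and ${\bf P}^2$ have constant diagonals.

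The numerator $N=\bm e^\top{\bf P}\bm e-P_{11}\|\bm e\|_2^2$ is a function of the independent quantities $\|{\bf Q}\bm e\|_2^2$ and $({\bf I}-{\bf Q})\bm e$. The alternative changes only the first. Given $\bm\theta$, it is chi-square with $n/2+d$ degrees of freedom and noncentrality $\|\bm\theta\|_2^2=o_P(\sqrt n)$. Hence the null and alternative laws of $N$ are at TV distance $o(1)$.

Let $V=2\sum_{i\ne j}P_{ij}^2$. Since $\theta_i\sim N(0,\tau^2/n)$, we have $\max_i|\theta_i|=o_P(1)$. Given $\bm\theta$, the squared denominator has mean $V\{1+o_P(1)\}$. Its variance is $O_P\{\sum_i(\sum_{j\ne i}P_{ij}^2)^2\}=O_P(V^2/n)$. So the statistic equals $N/\sqrt V+o_P(1)$ under both hypotheses. Under the null, $N/\sqrt V$ has unit variance, and its distribution functions are equicontinuous by (F4). At any fixed threshold, the two rejection probabilities thus differ by $o(1)$.

\emph{BCCH and the Fisher combination.} Lemma~\ref{l3} gives $\max_k|\sum_iu_{ik}^2e_i^2-1|=o_P(1)$. The scores of the first group are $(g_0\pm g_j)/\sqrt2$ with i.i.d.\ standard normal $g_j$. Those of the second group are $d$ i.i.d.\ $N(0,1+\tau^2/d)$ variables, and $\tau^2/d\to0$. Hence $M_n^2\le\{1+o_P(1)\}\log K$ under both hypotheses. So BCCH rejects with probability $o(1)$, and $p_M\to1$ in probability. The Fisher statistic is then $-2\log p_J+o_P(1)$, and the result for JAR applies to it.
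\end{proof}

\end{document}
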